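# A Sharp Convexity Threshold for Test Allocation in Reliability Growth of Coherent Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Test time can be allocated across a series system by convex optimization when each component improves according to the AMSAA model. Systems with redundancy have instead been handled by discretization or heuristics. We determine how reliable a design must be before testing for the allocation problem to be convex regardless of its structure. Let $r^*\approx0.2032$ be the root in $(0,1)$ of $r=e^{-2(1-r)}$. For every coherent system of independent components, the failure probability is log-convex in the testing times provided each minimal path has initial mission reliability at least $r^*$. If this holds in every parameter scenario, the robust allocation problem is convex, and it can be solved to any relative accuracy in polynomial time given an oracle for the worst-case failure probability. The constant is best possible. With any smaller constant, local optima need not be global, and when the number of resources is part of the input, the problem is NP-hard to approximate even for parallel systems with known parameters. We also find the exact threshold for each value of the AMSAA shape parameter.

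## 1 Introduction

Developmental testing exposes design flaws, and correcting them makes a component more reliable. Because test resources are scarce, a planner must decide how to divide them among components. Each component's failure rate falls with diminishing returns, but the system need not inherit this property: with redundancy, improving one component makes its substitutes less valuable, and competing test plans can each be locally optimal. In this paper, we ask *how reliable a design must already be for this never to happen, whatever its structure.*

The standard growth model is the AMSAA model of Crow [5], built on the power law observed by Duane [8]. Coit [4] used it to allocate test time in a series system, which gives a convex problem. Heydari and Sullivan [13] made the parameters uncertain and showed that the robust series problem remains convex. They treat the series-parallel problem as nonconvex and solve it through successively refined integer programs (see also [12]). Levitin [14] and Dai et al. [6] use genetic algorithms for related test allocation problems.

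In the wider reliability allocation literature, structural results are available for particular systems, such as $k$-out-of-$n$ systems [7] and systems built from parallel stages [9]. For general structures, Li et al. [15] apply a convexifying transformation and then use global optimization. We are not aware of an earlier condition under which the exact AMSAA allocation problem is convex for all coherent structures.

We show that the answer depends only on the reliabilities of individual minimal paths. If every minimal path initially survives the mission with probability at least $r^*\approx0.2032$, in every scenario, then the worst-case failure probability is log-convex in the testing times (Theorem 2). The number of components, the number of paths and the way the paths overlap play no role. If all shape parameters are at least $0.6$, a path reliability of $0.035$ suffices.

Above the threshold, optimization reduces in polynomial time to evaluating the worst-case failure probability (Theorem 3). Below it, with the number of resources part of the input, it is NP-hard to approximate the least failure probability of an $N$-component parallel system within a factor $\exp(N^\gamma)$, for any fixed $\gamma\in(0,1)$ (Theorem 4).

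The main step is a sharp bound on the curvature of the failure probability of a monotone system (Theorem 1). Its proof passes a Hessian bound from systems with one component fixed to the whole system. This strategy is borrowed from the trickle-down method of Oppenheim [16] and its continuous-time form due to Anari et al. [1]. We obtain the sharp constant by combining it with an inequality along minimal paths and a maximum principle.

Section 2 defines the problem and the threshold. Section 3 proves convexity, and Section 4 treats complexity on both sides of the threshold. Section 5 gives numerical values, and Section 6 concludes.

## 2 Background and Problem Definition

Consider independent components $\ell=1,\dots,N$. Under the AMSAA model, a component tested for a total of $\tau_\ell$ hours survives a mission of length $t>0$ with probability $e^{-x_\ell}$, where

$$x_\ell=x_\ell(\tau;\lambda,\beta)=\lambda_\ell\beta_\ell\tau_\ell^{\beta_\ell-1}t,\qquad \lambda_\ell>0,\quad 0<\beta_\ell<1. \tag{1}$$

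We call $x_\ell$ the component's *hazard*.

A *monotone system* is specified by its family $\mathcal P$ of minimal paths. It works when all components of some $P\in\mathcal P$ work. It is *coherent* if it is nonconstant and each component lies in some minimal path [2]. Write $x(P)=\sum_{\ell\in P}x_\ell$, so that path $P$ has reliability $e^{-x(P)}$. Let $Q(x)$ be the probability that the system fails.

As in [13], the feasible test plans are

$$X=\Big\{\tau\ \Big|\ \sum_{\ell=1}^N c_v^\ell\tau_\ell\le b_v,\ v=1,\dots,V;\ \ \tau\ge\tau^0\Big\},$$

where $\tau^0>0$ is the testing already completed and $c_v^\ell\ge0$. We assume that $X$ is nonempty and bounded.

Let $U\subset(0,\infty)^N\times(0,1)^N$ be a nonempty compact set of *scenarios* $(\lambda,\beta)$. It may be a single point, a finite list, or a budgeted set as in [13]. Maximizing worst-case reliability is equivalent to

$$\min_{\tau\in X}G(\tau),\qquad G(\tau)=\max_{(\lambda,\beta)\in U}\ln Q\big(x(\tau;\lambda,\beta)\big). \tag{2}$$

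The threshold is defined through

$$m(w)=\frac{w}{1-e^{-w}},\qquad w>0,$$

which increases strictly from $1$ to $\infty$. For $0\le\beta<1$, define $\xi(\beta)$ and $r(\beta)$ by

$$m\big(\xi(\beta)\big)=\frac{2-\beta}{1-\beta},\qquad r(\beta)=e^{-\xi(\beta)}. \tag{3}$$

The function $r(\beta)$ is continuous and decreasing, and $r(0)=r^*$. A plan $\tau$ satisfies the *path condition* in scenario $(\lambda,\beta)$ if its hazards satisfy

$$e^{-x(P)}\ \ge\ r\Big(\min_{\ell\in P}\beta_\ell\Big)\qquad\text{for all }P\in\mathcal P. \tag{4}$$

In particular, (4) holds whenever every minimal path has reliability at least $r^*$.

We use the following notation, where the last two quantities are defined when $Q>0$.

| Symbol | Meaning |
|---|---|
| $\partial_y$ | Derivative with respect to $x$ in a fixed direction $y\in\mathbb R^N$ |
| $Q_\ell$ | $\partial Q/\partial x_\ell$ |
| $Q^\ell$ | System failure probability given that $\ell$ fails |
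| $\bar Q^\ell$ | System failure probability given that $\ell$ works |
| $\rho_\ell$ | $Q^\ell/Q$ |
| $\sigma_\ell$ | $1-1/\rho_\ell$ |

Differentiating $Q=e^{-x_\ell}\bar Q^\ell+(1-e^{-x_\ell})Q^\ell$ gives a form of Birnbaum's importance formula [3]:

$$Q_\ell=e^{-x_\ell}(Q^\ell-\bar Q^\ell)=Q^\ell-Q\ge0. \tag{5}$$

Thus $\sigma_\ell=Q_\ell/Q^\ell$. In a coherent system, $Q$ and every $Q_\ell$ are positive for $x>0$.

## 3 Convexity for Coherent Systems

We first work with the hazards $x>0$ as variables. For a smooth function $f$ of $x$, vectors $k,y\in\mathbb R^N$ and a scalar $a$, define

$$\Lambda(f;x,k,y,a)=\partial_y^2f-2a\,\partial_yf+a^2f+\sum_{\ell=1}^N k_\ell\frac{y_\ell^2}{x_\ell}\frac{\partial f}{\partial x_\ell}.$$

This expression is linear in $f$. For $f=Q$ it is nondecreasing in each $k_\ell$. When $f>0$, completing the square gives

$$\Lambda(f;x,k,y,a)=f\Big[\partial_y^2\ln f+\sum_\ell k_\ell\frac{y_\ell^2}{x_\ell}\frac{\partial\ln f}{\partial x_\ell}\Big]+\frac{(\partial_yf-af)^2}{f}. \tag{6}$$

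Hence $\Lambda\ge0$ for all $a$ exactly when the bracket is nonnegative.

Call $k$ *admissible* at $x$ if $k_\ell\ge m(x(P))$ whenever $\ell\in P\in\mathcal P$.

**Theorem 1.** *For every monotone system, every $x>0$ and every admissible $k$, we have $\Lambda(Q;x,k,y,a)\ge0$ for all $y$ and $a$. In particular, every coherent system satisfies*

$$\partial_y^2\ln Q+\sum_{\ell=1}^N\mu_\ell(x)\,\frac{y_\ell^2}{x_\ell}\,\frac{Q_\ell}{Q}\ \ge\ 0,\qquad\text{where }\ \mu_\ell(x)=\max_{P\in\mathcal P:\ \ell\in P}m\big(x(P)\big). \tag{7}$$

Equality holds in (7) for a series system with $y=x$.

We prove Theorem 1 by induction on $N$, using three lemmas. The first says that every minimal path carries a definite amount of importance.

**Lemma 1.** *In a coherent system, every $P\in\mathcal P$ satisfies $\sum_{\ell\in P}x_\ell\rho_\ell\ge m(x(P))$.*

**Proof.** Let $Z_\ell$ be independent Poisson variables with means $x_\ell$, and let component $\ell$ fail when $Z_\ell\ge1$. Let $A$ be the event that the system fails. Then $E[Z_\ell\mathbf 1_A]=x_\ell Q^\ell$.

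Put $Z=\sum_{\ell\in P}Z_\ell$ and $\varphi(n)=\Pr(A\mid Z=n)$. Given $Z=n$, the $n$ points are assigned independently to the components of $P$ with probabilities $x_\ell/x(P)$. Adding a point cannot repair the system, so $\varphi$ is nondecreasing. Also $\varphi(0)=0$, because $P$ is a path.

Two nondecreasing functions of one random variable have nonnegative covariance. Therefore

$$E[Z\varphi(Z)\mid Z\ge1]\ \ge\ E[Z\mid Z\ge1]\,E[\varphi(Z)\mid Z\ge1].$$

Since $E[Z\mid Z\ge1]=m(x(P))$, multiplying by $\Pr(Z\ge1)$ gives $\sum_{\ell\in P}x_\ell Q^\ell\ge m(x(P))\,Q$. ∎

The functions $Q^\ell$ and $\bar Q^\ell$ are failure probabilities of monotone systems with $N-1$ components. Each minimal path of either system is contained in a minimal path of the original. An admissible $k$ therefore remains admissible for both. The next two lemmas use this fact.

**Lemma 2.** *Suppose Theorem 1 holds for $N-1$ components. Consider a coherent system with $N$ components and an admissible $k$. If $k_\ell\sigma_\ell\ge1$ for some $\ell$, then $\Lambda(Q;x,k,y,a)\ge0$ for all $y$ and $a$.*

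**Proof.** Write $Q=\sum_{n\ge0}p_nQ^{(n)}$, where $p_n=e^{-x_\ell}x_\ell^n/n!$, $Q^{(0)}=\bar Q^\ell$, and $Q^{(n)}=Q^\ell$ for $n\ge1$. With $s_n=y_\ell(n/x_\ell-1)$,

$$\partial_yp_n=s_np_n,\qquad \partial_y^2p_n=\Big(s_n^2-\frac{ny_\ell^2}{x_\ell^2}\Big)p_n.$$

The product rule and the identity $\sum_nnp_nQ^{(n)}=x_\ell Q^\ell$ give

$$\Lambda(Q;x,k,y,a)=\sum_{n\ge0}p_n\,\Lambda\big(Q^{(n)};x,k,y,a-s_n\big)+\frac{y_\ell^2}{x_\ell}\big(k_\ell Q_\ell-Q^\ell\big).$$

Each term of the sum is nonnegative by hypothesis. The last term is nonnegative because $Q_\ell=\sigma_\ell Q^\ell$. ∎

**Lemma 3.** *Suppose Theorem 1 holds for $N-1$ components. Consider a coherent system with $N$ components and an admissible $k$. Suppose $\Lambda(Q;x,k,\cdot,\cdot)$ is nonnegative and vanishes at $(y,a)$. Put $\pi_\ell=k_\ell y_\ell^2Q_\ell/x_\ell$. Then, with $k$, $y$ and $a$ held fixed,*

$$x_\ell\,\frac{\partial}{\partial x_\ell}\Lambda(Q;x,k,y,a)\ \ge\ -\pi_\ell\,(1-k_\ell\sigma_\ell),\qquad \ell=1,\dots,N.$$

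**Proof.** We write $\Lambda(f)$ for $\Lambda(f;x,k,y,a)$. The point $(y,a)$ is a minimizer, so the derivatives of $\Lambda(Q)$ in $a$ and $y_\ell$ vanish:

$$\partial_yQ-aQ=0,\qquad \partial_yQ_\ell-aQ_\ell=-\frac{k_\ell y_\ell Q_\ell}{x_\ell}.$$

Adding these equations and using (5) gives $\partial_yQ^\ell-aQ^\ell=-k_\ell y_\ell Q_\ell/x_\ell$. By hypothesis, the bracket in (6) is nonnegative for $f=Q^\ell$. Hence

$$\Lambda(Q^\ell)\ \ge\ \frac{(\partial_yQ^\ell-aQ^\ell)^2}{Q^\ell}=\frac{\pi_\ell k_\ell\sigma_\ell}{x_\ell}.$$

Direct differentiation, linearity and (5) give

$$\frac{\partial}{\partial x_\ell}\Lambda(Q)=\Lambda(Q_\ell)-\frac{\pi_\ell}{x_\ell}=\Lambda(Q^\ell)-\Lambda(Q)-\frac{\pi_\ell}{x_\ell}.$$

The result follows because $\Lambda(Q)=0$. ∎

To finish, we take a nearly worst violation of (7) and shrink the hazards at rates that would make it worse still.

**Proof of Theorem 1.** If $Q$ is constant, which includes the case $N=0$, then $\Lambda=a^2Q\ge0$. Assume the theorem for $N-1$ components. A component in no minimal path can be deleted, so we may assume that the system is coherent. Define

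$$K(x)=\max_{y\ne0}\ \frac{-\partial_y^2\ln Q}{\sum_\ell\mu_\ell(x)\,y_\ell^2Q_\ell/(x_\ell Q)}.$$

The denominator is positive definite in $y$, so $K$ is continuous on $x>0$. By (6), for any scalar $\zeta$,

$$\Lambda(Q;x,\zeta\mu(x),y,a)\ge0\ \text{ for all }y,a\quad\Longleftrightarrow\quad\zeta\ge K(x). \tag{8}$$

It suffices to prove $K\le1$.

*Step 1: Preliminary bounds.* Apply Lemma 2 with $k=\zeta\mu(x)$ and $\zeta=\max\{1,1/(\mu_\ell\sigma_\ell)\}$. By (8), $K(x)\le\zeta$. Thus

$$K(x)>1\quad\Longrightarrow\quad K(x)\,\mu_\ell\sigma_\ell\le1\ \text{ for all }\ell. \tag{9}$$

By Lemma 1, any $P\in\mathcal P$ contains a component with $\rho_\ell\ge1/(1-e^{-x(P)})$, that is, with $\sigma_\ell\ge e^{-x(P)}$. Since $\mu_\ell\ge1$, it follows from (9) that $K(x)\le e^{x(P)}$ for every $x>0$.

*Step 2: An extremal point.* Suppose $K(x^\circ)=\theta^2$ for some $x^\circ>0$ and $\theta>1$. Put

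$$W=\sum_\ell x_\ell^\circ,\qquad \eta=(\theta-1)e^{-W},\qquad \varepsilon=\frac{\eta(\theta-1)}{2N\theta}.$$

On the set $0<x\le x^\circ$, consider

$$J(x)=K(x)\prod_\ell\big(x_\ell/x_\ell^\circ\big)^\varepsilon.$$

Here $K\le e^W$, so the subset on which $J\ge\theta^2$ stays away from the coordinate hyperplanes. This subset is compact and contains $x^\circ$. Hence $J$ attains its maximum at some $\hat x$, and $K(\hat x)\ge J(\hat x)\ge\theta^2$.

From now on, $\mu_\ell$, $\rho_\ell$ and $\sigma_\ell$ without arguments are evaluated at $\hat x$. By (9), $\theta\mu_\ell\sigma_\ell\le1/\theta$. We may therefore define

$$\delta_\ell=\frac1{1-\theta\mu_\ell\sigma_\ell}\in\Big[1,\frac{\theta}{\theta-1}\Big],\qquad x_\ell^s=\hat x_\ell(1-s\delta_\ell).$$

For small $s\ge0$ we have $0<x^s\le x^\circ$, and so $J(x^s)\le J(\hat x)$. Since $\varepsilon\sum_\ell\delta_\ell\le\eta/2$, this gives

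$$K(x^s)\le K(\hat x)\Big(1+\frac\eta2s\Big)+o(s)\qquad\text{as }s\downarrow0. \tag{10}$$

*Step 3: Every path improves quickly.* Fix $P\in\mathcal P$, and put $w=\hat x(P)$ and $\kappa=\theta m(w)>1$. The function

$$h(\rho)=\frac1{1-\kappa(1-1/\rho)}=\frac{\rho}{\kappa-(\kappa-1)\rho}$$

is increasing and convex on $I=[1,\kappa/(\kappa-1))$. For $\ell\in P$ we have $\kappa\sigma_\ell\le\theta\mu_\ell\sigma_\ell<1$. Thus $\rho_\ell\in I$ and $\delta_\ell\ge h(\rho_\ell)$.

By Lemma 1, the average of these $\rho_\ell$ with weights $\hat x_\ell/w$ is at least $1/(1-e^{-w})$. The latter number therefore also lies in $I$, which means $\kappa e^{-w}<1$. Jensen's inequality gives

$$\frac1w\sum_{\ell\in P}\hat x_\ell\delta_\ell\ \ge\ h\Big(\frac1{1-e^{-w}}\Big)=\frac1{1-\theta m(w)e^{-w}}.$$

Using the identity $wm'(w)/m(w)=1-m(w)e^{-w}$, we obtain

$$-\frac{d}{ds}\ln m\big(x^s(P)\big)\Big|_{s=0}\ \ge\ \frac{1-m(w)e^{-w}}{1-\theta m(w)e^{-w}}\ \ge\ 1+(\theta-1)m(w)e^{-w}\ \ge\ 1+\eta.$$

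There are finitely many paths, so for every $\ell$,

$$\mu_\ell(x^s)\le\mu_\ell\,\big(1-(1+\eta)s\big)+o(s). \tag{11}$$

*Step 4: A contradiction.* Put $k^s=K(x^s)\mu(x^s)$ and $k=k^0$. By (10) and (11),

$$k_\ell^s\le k_\ell\Big(1-\big(1+\tfrac\eta2\big)s\Big)+o(s). \tag{12}$$

Let $y\ne0$ attain $K(\hat x)$, and let $a=\partial_y\ln Q(\hat x)$. The vector $k$ is admissible at $\hat x$. By (6) and (8), $\Lambda(Q;\hat x,k,\cdot,\cdot)$ is nonnegative and vanishes at $(y,a)$. Lemma 3 therefore applies.

At this point $k_\ell\,\partial\Lambda/\partial k_\ell=\pi_\ell$. Combining (8), monotonicity of $\Lambda$ in $k$, (12) and Lemma 3 gives

$$0\le\Lambda(Q;x^s,k^s,y,a)\le s\sum_\ell\pi_\ell\Big[\delta_\ell(1-k_\ell\sigma_\ell)-1-\frac\eta2\Big]+o(s).$$

Since $k_\ell\ge\theta\mu_\ell$, we have $\delta_\ell(1-k_\ell\sigma_\ell)\le1$. The $\pi_\ell$ are nonnegative and not all zero. The right side is therefore negative for small $s>0$, a contradiction. ∎

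We now return to testing times.

**Theorem 2.** *Consider any coherent system. If $\tau^0$ satisfies the path condition in a scenario $(\lambda,\beta)$, then $\ln Q(x(\tau;\lambda,\beta))$ is convex on $\{\tau\ge\tau^0\}$.*

*If $\tau^0$ satisfies the path condition in every scenario of $U$, then Model (2) is a convex optimization problem. In that case the worst-case reliability $1-e^{G(\tau)}$ is concave on $X$, and every locally optimal plan is globally optimal.*

**Proof.** Hazards decrease with testing, so (4) holds at every $\tau\ge\tau^0$. By (3), this says that $k_\ell=(2-\beta_\ell)/(1-\beta_\ell)$ is admissible at $x(\tau)$. Along a line $\tau+sz$, Equation (1) gives, at $s=0$,

$$y_\ell\equiv\frac{dx_\ell}{ds}=-(1-\beta_\ell)\frac{x_\ell z_\ell}{\tau_\ell},\qquad \frac{d^2x_\ell}{ds^2}=k_\ell\frac{y_\ell^2}{x_\ell}.$$

Hence

$$\frac{d^2}{ds^2}\ln Q=\partial_y^2\ln Q+\sum_\ell k_\ell\frac{y_\ell^2}{x_\ell}\frac{Q_\ell}{Q},$$

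which is nonnegative by Theorem 1. The remaining claims follow because maxima and exponentials of convex functions are convex. ∎

**Remark 1.** In [13], identical redundant components share one testing time. This is a linear restriction on $\tau$, so Theorem 2 covers it. Theorem 2 also applies to every finite subset of $U$. Under the path condition, each outer approximation in the cutting-plane method of [13] is therefore a convex problem, for any coherent structure.

Particular structures can be convex on a larger region. A series system, for example, has concave log-reliability with no path condition [4, 13]. Over all structures, however, the threshold cannot be lowered for any $\beta$.

**Counterexample 1.** Fix $\beta\in(0,1)$ and $w>\xi(\beta)$. Take $t=1$, $\lambda=w/\beta$ and $\tau^0=1$, so that a component has hazard $x=w\tau^{\beta-1}$ and initial reliability $e^{-w}$. Its log failure probability $g(\tau)=\ln(1-e^{-x})$ satisfies $g'<0$ and

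$$g''(\tau)=\frac{(1-\beta)^2x}{\tau^2(e^x-1)}\Big[\frac{2-\beta}{1-\beta}-m(x)\Big].$$

Thus $g''<0$ on $[1,1+\Delta]$ for some rational $\Delta>0$.

Connect two such components in parallel, so that $G(\tau)=g(\tau_1)+g(\tau_2)$. Impose the single budget $(\tau_1-1)+c(\tau_2-1)\le\Delta$, and consider the vertices $(1+\Delta,1)$ and $(1,1+\Delta/c)$.

For $c=1$, the inequalities $g'(1+\Delta)<g'(1)<0$ show that $G$ has a positive derivative along both edges leaving either vertex. This persists for $c$ slightly greater than $1$. Both vertices are then strict local optima, and the second is worse than the first.

## 4 Solution Method and Complexity

In this section all data are rational, and running times refer to their binary encoding.

### 4.1 Above the Threshold

Convexity reduces Model (2) to evaluating a given plan, which is the separation problem of [13]. An *evaluation oracle* returns $G(\tau)$ to any requested rational accuracy for rational $\tau\ge\tau^0$.

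We use the following result of Grötschel, Lovász and Schrijver [11, Theorem 4.3.13]. Let $Z$ be a convex body with a membership oracle and known inscribed and circumscribed balls. Let $f:\mathbb R^N\to\mathbb R$ be convex and given by an oracle of arbitrary accuracy. For rational $\delta>0$, one can find in oracle-polynomial time a rational $z$ within distance $\delta$ of $Z$ such that $f(z)\le f(z')+\delta$ for every $z'$ whose $\delta$-ball lies in $Z$.

**Theorem 3.** *Consider a coherent system for which $\tau^0$ satisfies the path condition in every scenario. Given an evaluation oracle and rational $\epsilon\in(0,1)$, one can find $\tau\in X$ whose worst-case failure probability is within a factor $e^\epsilon$ of the optimum, in oracle time polynomial in the encoding lengths of $X$ and $\epsilon$.*

**Proof.** Let $\tau_\ell^{\max}=\max\{\tau_\ell\mid\tau\in X\}$. Coordinates with $\tau_\ell^{\max}=\tau_\ell^0$ are constant and may be dropped. Substitute

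$$z_\ell=\frac{\tau_\ell-\tau_\ell^0}{\tau_\ell^{\max}-\tau_\ell^0}.$$

Then $X$ becomes a polytope $Z\subseteq[0,1]^N$ containing the origin and all unit vectors. It therefore contains the ball of radius $1/(2N)$ about the point $z^c=(1/(2N),\dots,1/(2N))$.

By (5) and $Q\ge(1-e^{-x_\ell})Q^\ell$, we have $x_\ell Q_\ell/Q\le x_\ell/(e^{x_\ell}-1)\le1$. Hence $-1/\tau_\ell\le\partial\ln Q/\partial\tau_\ell\le0$ in every scenario. As a function of $z\ge0$, $G$ is thus nonincreasing and $L$-Lipschitz in the $1$-norm, where $L=\max_\ell\tau_\ell^{\max}/\tau_\ell^0$.

Let $z^+$ and $z^-$ denote positive and negative parts, and extend $G$ to $\mathbb R^N$ by

$$f(z)=G(z^+)+L\|z^-\|_1=\min_{u\ge0}\big\{G(u)+L\|(u-z)^+\|_1\big\}.$$

The two expressions agree because $G(u)\ge G(z^+)-L\|(u-z^+)^+\|_1$ and $(u-z)^+=(u-z^+)^++z^-$ for $u\ge0$. The first shows that $f$ is $L$-Lipschitz and can be evaluated by the oracle. The second shows, by Theorem 2, that $f$ is convex.

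Apply the cited result with $\delta=\epsilon/(9LN^2)$. Contracting its output toward $z^c$ by the factor $1/(1+2N\delta)$ gives a point of $Z$. Contracting an optimal point toward $z^c$ by the factor $1-2N\delta$ gives a point whose $\delta$-ball lies in $Z$. Each contraction moves its point by at most $4N^2\delta$ in the $1$-norm. The feasible point found therefore has objective value within $\delta+8LN^2\delta\le\epsilon$ of the optimum. ∎

**Corollary 1.** *Consider a class of coherent systems whose reliability is computable in polynomial time from rational component reliabilities. Examples are series-parallel and $k$-out-of-$n$ systems with nonidentical components. If $U$ is an explicit finite list and $\tau^0$ satisfies the path condition in each scenario, then a plan within a factor $e^\epsilon$ of the least worst-case failure probability can be found in time polynomial in the input length and $\log(1/\epsilon)$.*

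**Proof.** The component failure probabilities $q_\ell=1-e^{-x_\ell}$ can be computed to any absolute accuracy in polynomial time, and $Q$ is $1$-Lipschitz in each. Moreover $Q\ge\prod_\ell q_\ell$, so $\ln(1/Q)$ is polynomially bounded in the encoding lengths of the data and $\tau$. Polynomially many bits of the $q_\ell$ therefore suffice to implement the evaluation oracle. ∎

**Remark 2.** Suppose the path condition fails at $\tau^0$ but holds in every scenario at some $\tau^1\ge\tau^0$. Replace $\tau^0$ by $\tau^1$, and add $\sum_\ell c_v^\ell(\tau^1_\ell-\tau^0_\ell)$ to each $b_v$. The new problem is convex. Its optimum is at least as reliable as the original optimum $\tau^*$, because $\tau^*+\tau^1-\tau^0$ is feasible. Thus nonconvexity can always be bypassed at the cost of the testing needed to reach the threshold.

### 4.2 Below the Threshold

**Theorem 4.** *Fix rational numbers $\beta\in(0,1)$, $w>\xi(\beta)$ and $\gamma\in(0,1)$. Consider parallel systems of $N$ separately tested components with identical known parameters, shape $\beta$ and initial reliability $e^{-w}$. Let all $c_v^\ell$ lie in $\{0,1\}$, with $V$ part of the input. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm always finds a feasible plan whose failure probability is within a factor $\exp(N^\gamma)$ of the optimum.*

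**Proof.** We reduce from Exact Cover by 3-Sets, which is NP-complete [10]. An instance consists of $n$ triples from a set of $3d$ elements, and asks whether some of the triples partition the set.

Take $g$ and $\Delta$ from Counterexample 1. Create one such component for each triple $S$, and put $z_S=(\tau_S-1)/\Delta\ge0$. For each element $v$, impose

$$\sum_{S\ni v}z_S\le1,$$

which is a resource constraint on $\tau$ with coefficients in $\{0,1\}$. These constraints imply $z_S\le1$ and, by summation, $\sum_Sz_S\le d$.

Put $\psi(z)=g(1)-g(1+\Delta z)$. Then $\ln Q=ng(1)-\sum_S\psi(z_S)$, and we call $\sum_S\psi(z_S)$ the *gain*. We have $\psi(0)=0$, $\psi(1)>0$, and $\psi''\ge2\nu$ on $[0,1]$ for some constant $\nu>0$. Hence

$$\sum_S\psi(z_S)\le\psi(1)\sum_Sz_S-\nu\sum_Sz_S(1-z_S). \tag{13}$$

The indicator vector of an exact cover has gain $d\psi(1)$.

For any feasible $z$, the triples with $z_S>1/2$ are pairwise disjoint. Suppose they miss an element $v$. There are two cases.

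*Case 1:* $\sum_{S\ni v}z_S\le1/2$. Summing over all elements gives $\sum_Sz_S\le d-1/6$.

*Case 2:* $\sum_{S\ni v}z_S>1/2$. Every term in this sum is at most $1/2$, so $\sum_Sz_S(1-z_S)\ge1/4$.

In either case, (13) bounds the gain by $d\psi(1)-\nu_0$, where $\nu_0=\min\{\psi(1)/6,\nu/4\}$.

Now take $M$ copies of the construction with separate resources, and connect all $N=Mn$ components in parallel. The gains of the copies add. Choose $M$, polynomial in $n$, such that $M\nu_0>(Mn)^\gamma$.

If an exact cover exists, a plan within a factor $\exp(N^\gamma)$ of the optimum must have gain above $d\psi(1)-\nu_0$ in some copy. In that copy, the triples with $z_S>1/2$ form an exact cover. Checking every copy therefore decides the instance. ∎

**Corollary 2.** *Fix $r\in(0,1)$. Consider parallel systems with known parameters, any number of resources, and initial component reliabilities at least $r$. If $r\ge r^*$, a plan within a factor $e^\epsilon$ of the least failure probability can be found in time polynomial in the input length and $\log(1/\epsilon)$. If $r<r^*$, finding one within a factor $\exp(N^\gamma)$ is NP-hard for every fixed $\gamma\in(0,1)$.*

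**Proof.** The minimal paths are the single components, so the first claim follows from Corollary 1. If $r<r^*=r(0)$, choose a small rational $\beta>0$ with $r<r(\beta)$, and then a rational $w$ with $r\le e^{-w}<r(\beta)$. Apply Theorem 4, increasing $\gamma$ to a rational number if necessary. ∎

## 5 Numerical Illustration

Table 1 lists solutions of Equation (3). The required path reliability falls quickly as $\beta$ increases.

**Table 1:** Largest permitted path hazard and smallest permitted path reliability (rounded).

| $\beta$ | 0 | 0.3 | 0.5 | 0.6 | 0.7 | 0.8 |
|---|---|---|---|---|---|---|
| $\xi(\beta)$ | 1.594 | 2.144 | 2.821 | 3.381 | 4.273 | 5.985 |
| $r(\beta)$ | 0.2032 | 0.1172 | 0.0595 | 0.0340 | 0.0139 | 0.0025 |

Consider the three component designs in Section 5.2 of [13]. They have $\lambda=(0.01,0.02,0.025)$ and $\beta=(0.65,0.6,0.7)$, with $t=120$. After $6570$ hours of preliminary testing, their hazards are about $0.036$, $0.043$ and $0.150$.

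Since $22\times0.151<\xi(0.6)$, Theorem 2 applies, at these parameter values, to every coherent system built from such components whose minimal paths have at most $22$ components each. The total number of components is unrestricted.

By contrast, the series-parallel instance in Section 5.1.5 of [13] starts from only one hour of testing and does not initially satisfy the path condition. Remark 2 applies to instances of that kind.

## 6 Conclusion

For independent components with AMSAA growth, a single condition on minimal paths makes test allocation convex for every coherent structure, with or without parameter uncertainty. The required path reliability is $r(\beta)$, which never exceeds $r^*\approx0.2032$. Any lower requirement admits local optima that are not global and, with many resources, NP-hard instances.

Theorem 3 leaves the evaluation of a given plan to an oracle. We have not shown that the worst-case scenario in a budgeted uncertainty set can be found efficiently for general structures, and identifying the structures for which it can is a natural next step. Another is to determine whether a threshold independent of system size persists under common-cause failures or cold standby redundancy.
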